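# Identifiability in Rich Component Analysis Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Rich Component Analysis (RCA) describes several views of the same data as sums of independent latent components. A set system records which views share which component. Ge and Zou proved that the $t$-th cumulants of all components can be recovered when the set system is $t$-distinguishable, in every dimension and for all invertible transformations. We show that this sufficient condition cannot be improved to an exact one that can be checked. For every $t\ge2$, no algorithm decides whether a $(t+1)$-distinguishable set system has the same guarantee, even if each component is confined to a bounded window of consecutive views. For $t=2$ the question is whether the views determine the distributions of the components. This is undecidable when just three components appear in more than two views, and it is $\forall\mathbb R$-complete in each fixed dimension. For bounded components, it is undecidable whether the cumulants can be estimated at rate $n^{-1/2}$ in every dimension, or at no polynomial rate in some dimension.

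## 1 Introduction

An analyst with several measurements of the same subjects often knows which measurements share a source of variation, but little else. Before collecting data, one would like to know whether this pattern of sharing allows the sources to be separated.

Ge and Zou [3] introduced a model for this situation. There are views $U_1,\dots,U_k\in\mathbb R^d$, independent components $S_1,\dots,S_p\in\mathbb R^d$, and distinct nonempty sets $Q_1,\dots,Q_p\subseteq[k]$, with
$$U_i=\sum_{j:\,i\in Q_j}A^{(i,j)}S_j. \tag{1}$$
The matrices $A^{(i,j)}$ are invertible and unknown. Their general theorem [3, Theorem 3.4] extracts all cumulants of order $t\ge L$ when the sets are $L$-distinguishable. This condition is combinatorial, so checking it once covers every dimension and every choice of matrices. They also remark that orders below $L$ cannot be recovered in general. This leaves the question of which set systems do allow it.

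In this paper we prove that the question has no algorithmic answer, already at $t=L-1$. Any sound criterion that can be verified by a finite certificate, as distinguishing sets can, misses infinitely many identifiable set systems. The reason is that a set system alone can force the unknown transformations of an ambiguous model to solve an arbitrary system of matrix equations.

**Outline.** Section 2 reduces identifiability to a polynomial identity. Section 3 states the main results, first for distributions and then for cumulants of any order, and compares them with earlier work. Section 4 gives the consequences for sample complexity. Proofs are collected in the Appendix.

## 2 Preliminaries

We write $\kappa_t(X)$ for the $t$-th cumulant tensor of $X\in\mathbb R^d$, and $\mathrm{unfold}(\kappa_t(X))$ for its arrangement as a $d^{t-1}\times d$ matrix. Cumulants are multilinear and add over independent summands.

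A set system $\mathcal Q=\{Q_j\}$ is *$L$-distinguishable* [3] if each $Q_j$ has a subset of size at most $L$ that lies in no member of $\mathcal Q$ other than $Q_j$ and its supersets. For such a system, we call a model (1) *regular* if for all $j$:

- the matrices $A^{(i,j)}$, $i\in Q_j$, are invertible, and $A^{(\min Q_j,j)}=I$;
- $\mathrm{unfold}(\kappa_{L+1}(S_j))$ has rank $d$;
- $S_j$ has mean zero and a moment generating function that is finite near zero.

The first two conditions are those of [3]. The third removes the ambiguity in the means and ensures that cumulants determine distributions.

**Definition 2.1.** $\mathcal Q$ is *$t$-identifiable in dimension $d$* if any two regular models in dimension $d$ with the same law of $U=(U_1,\dots,U_k)$ have the same $\kappa_t(S_j)$ for all $j$.

**Definition 2.2.** A *cancellation of order $t$ in dimension $d$* consists of invertible $d\times d$ matrices $A^{(i,j)}$ and homogeneous polynomials (forms) $f_j$ of degree $t$ such that
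$$\sum_j f_j\Big(\sum_{i\in Q_j}A^{(i,j)\top}\xi_i\Big)=0\qquad\text{for all }\xi_1,\dots,\xi_k\in\mathbb R^d. \tag{2}$$
It is *nontrivial* if some $f_j\ne0$.

Let $K_j$ be the symmetric tensor of $f_j$. Then (2) is equivalent to the *block equations*
$$\sum_{j:\ i_1,\dots,i_t\in Q_j}\big(A^{(i_1,j)}\otimes\dots\otimes A^{(i_t,j)}\big)K_j=0\qquad\text{for all }(i_1,\dots,i_t)\in[k]^t. \tag{3}$$

**Fact.** In a nontrivial cancellation of order $t$, some set of size greater than $t$ has a nonzero form.

Indeed, take a largest set with a nonzero form. If its size is at most $t$, list its elements as a $t$-tuple, with repetitions. The block equation at that tuple has exactly one nonzero term, which is impossible.

**Lemma 2.1.** *Let $t\ge2$. A set system is $t$-identifiable in dimension $d$ if and only if it has no nontrivial cancellation of order $t$ in dimension $d$. It is $2$-identifiable if and only if, among regular models, the law of $U$ determines the law of every $S_j$.*

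In particular, Definition 2.1 does not depend on which valid $L$ is used.

## 3 Undecidability of Rich Component Analysis

We begin with $t=2$, where the encoding of matrix equations is exact, and then treat all orders.

### 3.1 Three widely shared components

Call a set *large* if it has more than two elements. Let $\Sigma$ be a finite system of polynomial equations with integer coefficients in noncommuting unknowns. Write $\rho(\Sigma)$ for the least $\rho\ge1$ such that $\Sigma$ has a solution in real $\rho\times\rho$ matrices, with $\rho(\Sigma)=\infty$ if there is none.

**Theorem 3.1.** *From $\Sigma$ one can construct, in polynomial time, a $3$-distinguishable set system that is $2$-identifiable in dimension $d$ exactly when $d<\rho(\Sigma)$. It consists of all singletons, some pairs, and three large sets.*

For example, the equation $z^2=-I$ gives a set system that is identifiable for scalar views and in no higher dimension.

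The idea is to treat each view as a point or a line in a projective plane. Its three coordinates are its transformations for the three large sets. If a pair of views has its own component, that component can absorb any covariance between them. If it does not, the block equation says that the point lies on the line. Such incidences can express matrix addition and multiplication.

**Corollary 3.2.** *For set systems of the form in Theorem 3.1:*

1. *it is undecidable whether the system is $2$-identifiable in every dimension;*
2. *for each fixed $d\ge1$, deciding $2$-identifiability in dimension $d$ is $\forall\mathbb R$-complete, and hence coNP-hard;*
3. *for each $D\ge1$, some system is $2$-identifiable exactly in the dimensions $d<D$.*

Here $\forall\mathbb R$ is the class of problems that reduce in polynomial time to the unsolvability of polynomial equations over $\mathbb R$ [10]. The number three cannot be lowered.

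**Lemma 3.3.** *If a set system contains all singletons and at most two large sets, then $2$-identifiability does not depend on $d$ and can be decided in polynomial time.*

### 3.2 General order of cumulants

A set system has *width* at most $C$ if each of its sets lies in an interval of $C$ consecutive views. Bounded width limits both the number of views per component and the number of components per view.

**Theorem 3.4.** *For every $t\ge2$ there is a constant $C_t$ such that no algorithm decides whether a $(t+1)$-distinguishable set system of width at most $C_t$ is $t$-identifiable in every dimension. This remains true if all transformations are required to be signed permutation matrices.*

By [3], the answer is always yes for $t$-distinguishable systems, so $t+1$ is the smallest possible value.

Two difficulties appear when $t\ge3$. First, an arbitrary matrix can no longer be moved from one mode of a symmetric tensor to the others. Second, one extra component can no longer absorb an arbitrary block, while two extra components for the same block may cancel each other. We handle both by placing the components at the vertices of a triangulated complex. Two neighboring components then differ by the same permutation in every view they share. Each unwanted block is a diagonal tensor, up to signed permutations, and one component can absorb it.

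**Corollary 3.5.** *Fix $t\ge2$. Among the systems in Theorem 3.4, those that are $t$-identifiable in every dimension are not recursively enumerable. For the others, no computable function of the number of views bounds the first dimension in which identifiability fails.*

### 3.3 Related models and results

For scalar sources with known coefficients, the link between identifiability and linear independence of tensor powers is classical [8, 14]. Lemma 2.1 combines a vector form of this link with the recovery of transformations in [3]. Wang and Seigal [15] characterize the identifiable mixing matrices in overcomplete independent component analysis. Sturma et al. [13] give combinatorial sufficient conditions in sparse factor analysis.

The closest hardness result we know is by Dörfler et al. [2], who prove that numerical identifiability of linear structural causal models is $\forall\mathbb R$-hard. That problem has finitely many real parameters and is decidable. Li [6] proves that implication between conditional independence statements for discrete variables is undecidable. We know of no earlier undecidability result for identifiability in a linear model with independent components.

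The closest work in technique is by Kühne and Yashfe [5], who prove that multilinear representability of matroids is undecidable. We follow them in starting from the theorems of Slobodskoi and Malcev. The configuration behind Theorem 3.1 is a von Staudt construction, and its multiplicative part is essentially their generalized Dowling geometry. Encoding the nontriviality of a word by a central sign is an idea used by Slofstra [12]. Gluing Ceva and Menelaus triangles, as we do for Theorem 3.4, appears in Richter-Gebert [9].

Our contribution is to realize such configurations inside RCA. A matroid prescribes the rank of every subset. A set system prescribes neither the ranks of the $K_j$ nor any matrix entry, and all of its blocks must vanish together.

## 4 Consequences for learning from samples

The sample bounds in [3] assume bounded components, while the ambiguous models behind Lemma 2.1 have exponential tails. Boundedness does not remove the obstruction. Fix $\mathcal Q$ and $d$. For $0<\sigma\le1$, let $\mathcal M(R,\sigma)$ be the class of regular models in which $\|S_j\|\le R$, the singular values of all transformations lie in $[\sigma,1/\sigma]$, and $\sigma_{\min}(\mathrm{unfold}(\kappa_{L+1}(S_j)))\ge\sigma$. The minimax error from $n$ independent samples is
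$$\mathcal E_n=\inf_{\hat\kappa}\ \sup_{\mathcal M(R,\sigma)}\ \mathbb E\max_j\|\hat\kappa_j-\kappa_t(S_j)\|_F .$$

**Theorem 4.1.** *Let $t\ge2$. If $\mathcal Q$ is $t$-identifiable in dimension $d$, then $\mathcal E_n=O(n^{-1/2})$ for all $R,\sigma$. Otherwise $\mathcal E_n=\Omega((\log n)^{1-t})$ for some $R,\sigma$.*

The proof uses a standard minimum-distance estimator and Le Cam's two-point method. Together with Theorem 3.4, it shows that no algorithm distinguishes the following two cases:

- in every dimension, accuracy $\eta$ takes $O(\eta^{-2})$ samples;
- in some dimension, it takes $\exp(\Omega(\eta^{-1/(t-1)}))$ samples.

All our results concern guarantees that hold for every choice of transformations, as in [3]. For one given choice, (3) is a linear system in the $K_j$. We claim no hardness for generic transformations.

## A Details for Section 2

The first lemma is the argument of [3, Lemma 3.3], included for completeness.

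**Lemma A.1.** *In a regular model, $\kappa_{L+1}(U)$ determines all transformations. On $\mathcal M(R,\sigma)$ the dependence is Lipschitz.*

*Proof.* We recover $A^{(i,j)}$ and $\kappa_{L+1}(S_j)$ in order of decreasing $|Q_j|$. Choose $v_1,\dots,v_L\in Q_j$, with repetitions allowed, that include a distinguishing set of $Q_j$. Only $Q_j$ and its supersets contribute to $\kappa_{L+1}(U_{v_1},\dots,U_{v_L},U_i)$. For $i\in Q_j$, subtract the known contributions of the proper supersets and unfold. This leaves
$$M_i=\big(A^{(v_1,j)}\otimes\dots\otimes A^{(v_L,j)}\big)\,\mathrm{unfold}(\kappa_{L+1}(S_j))\,A^{(i,j)\top}.$$
The matrix $M_{\min Q_j}$ has full column rank, so $A^{(i,j)\top}=M_{\min Q_j}^\dagger M_i$. Inverting the Kronecker product then gives $\kappa_{L+1}(S_j)$.

On $\mathcal M(R,\sigma)$ all these quantities are bounded, and each inverted matrix has least singular value at least $\sigma^{L+1}$. So each of the finitely many steps is Lipschitz. ∎

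Next we need two characteristic functions whose ratio is the exponential of a given form. To our knowledge, examples of this kind go back to Gol'dberg [4].

**Lemma A.2.** *Let $f$ be a form of degree $t\ge2$ on $\mathbb R^d$. For all small $\epsilon>0$ there are mean-zero vectors $Z^+,Z^-$ with exponential tails whose characteristic functions satisfy*
$$\phi_{Z^+}(\xi)=\phi_{Z^-}(\xi)\exp\big(2(\mathrm i\epsilon)^tf(\xi)\big).$$

*Proof.* Put $h_\pm(\xi)=\exp(-(\xi\cdot\xi)^t\pm\mathrm i^tf(\xi))$ and $\psi_\pm(x)=(2\pi)^{-d}\int e^{-\mathrm i\xi\cdot x}h_\pm(\xi)\,d\xi$. The function $\psi_\pm$ is real, because $h_\pm(-\xi)=\overline{h_\pm(\xi)}$ for real $\xi$.

The function $h_\pm$ is entire, and $|h_\pm(\xi+\mathrm i\eta)|\le Ce^{-\|\xi\|^{2t}/2}$ for $\|\eta\|\le2$. Shifting the contour by $-2\mathrm ix/\|x\|$ gives $|\psi_\pm(x)|\le C'e^{-2\|x\|}$. Also $\int\psi_\pm=h_\pm(0)=1$.

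Let $g$ be the probability density proportional to $e^{-\|x\|}$, and set $g_\pm(x)=\int g(x-\epsilon y)\psi_\pm(y)\,dy$. For small $\epsilon$, dominated convergence gives
$$\Big|\frac{g_\pm(x)}{g(x)}-1\Big|\le\int(e^{\epsilon\|y\|}-1)\,|\psi_\pm(y)|\,dy\le\frac12 .$$
Thus $g_\pm$ are probability densities with exponential tails. Their characteristic functions are $\hat g(\xi)h_\pm(\epsilon\xi)$, which have the stated ratio and zero gradient at the origin. ∎

Let $\Xi\in\mathbb R^d$ have independent centered Bernoulli$(\theta)$ coordinates. Their $(L+1)$-th cumulant is $\theta+O(\theta^2)$. We fix a small $\theta>0$, so that $\mathrm{unfold}(\kappa_{L+1}(\Xi))$ has rank $d$.

**Proof of Lemma 2.1.** Two regular models with the same law of $U$ have the same transformations, by Lemma A.1. The differences of their $t$-th cumulants therefore satisfy (3). So a failure of identifiability gives a nontrivial cancellation.

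Conversely, take a nontrivial cancellation. A linear change of variable in each $f_j$ makes $A^{(\min Q_j,j)}=I$. Apply Lemma A.2 to each $f_j$ with a common $\epsilon$. Set $S_j^\pm=Z_j^\pm+\lambda\Xi_j$, with independent copies $\Xi_j$ of $\Xi$. For large $\lambda$ both models are regular. By (2), their views have the same characteristic function. However, $\kappa_t(S_j^+)-\kappa_t(S_j^-)=2\,t!\,\epsilon^tK_j$, which is nonzero for some $j$.

For the last statement, consider a cancellation of order $t>2$ with $f_j\ne0$. Choose $\eta\in(\mathbb R^d)^k$ at which the $j$-th summand of (2) is nonzero. Differentiating (2) $t-2$ times in direction $\eta$ gives a nontrivial cancellation of order $2$. Hence $2$-identifiability implies $t$-identifiability for all $t\ge2$, and these cumulants determine the laws. The converse is immediate. ∎

## B Details for Section 3

### B.1 Incidence schemes

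A *scheme* has finite sets of *cores*, *points* and *lines*. Each point and each line has a *support*, which is a set of cores. Some point–line pairs are declared *incident*.

A *realization* assigns a rank $\rho_a\ge0$ to each core $a$. It also assigns an injective map $F_{qa}:\mathbb R^{\rho_a}\to\mathbb R^N$ to each point $q$ and each $a\in\operatorname{supp}q$, and a surjective map $G_{\ell a}:\mathbb R^{N'}\to\mathbb R^{\rho_a}$ to each line $\ell$ and each $a\in\operatorname{supp}\ell$. Here $N,N'$ are arbitrary. We require
$$\sum_{a\in\operatorname{supp}q\,\cap\,\operatorname{supp}\ell}F_{qa}G_{\ell a}=0\qquad\text{for every incident pair }(q,\ell). \tag{4}$$

At order $t$, we create one *base view* $q$ for each point, and $t-1$ base views $\ell^1,\dots,\ell^{t-1}$ for each line. Let $B_a$ be the set of base views whose point or line has $a$ in its support. For an incident pair $(q,\ell)$, we call the $t$-set $\{q,\ell^1,\dots,\ell^{t-1}\}$ *guarded*.

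**Lemma B.1.** *Suppose a set system has, for each core $a$, a set $Q_a$ whose base views are exactly $B_a$, and no other member contains a guarded set. Then each cancellation of order $t$ in dimension $d$ gives a realization with $\rho_a=\operatorname{rank}\mathrm{unfold}(K_a)\le d$.*

*Proof.* Take a rank factorization $\mathrm{unfold}(K_a)^\top=P_aN_a$, and set
$$F_{qa}=A^{(q,a)}P_a,\qquad G_{\ell a}=N_a\big(A^{(\ell^1,a)}\otimes\dots\otimes A^{(\ell^{t-1},a)}\big)^\top .$$
These maps are injective and surjective, respectively. Equation (4) is the block equation at $(\ell^1,\dots,\ell^{t-1},q)$, unfolded and transposed. ∎

**Lemma B.2.** *Suppose (4) has exactly two terms, with cores $a,b$. Then $\rho_a=\rho_b$, and there is an invertible matrix $g$ with*
$$F_{qb}=F_{qa}\,g,\qquad G_{\ell a}=-g\,G_{\ell b}.$$
*Either equation alone determines $g$.*

*Proof.* Since the $G$'s are surjective, $F_{qa}$ and $F_{qb}$ have the same image. Both are injective, which gives $\rho_a=\rho_b$ and the first equation. Substituting it in (4) and cancelling $F_{qa}$ gives the second. Uniqueness follows from injectivity of $F_{qa}$ in the first equation, and from surjectivity of $G_{\ell b}$ in the second. ∎

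### B.2 An undecidable family of matrix equations

We use two published theorems.

**Fact** (Slobodskoi [11], in the form of [1, Theorem 2.1]). There is a finitely presented group $\Gamma=\langle x_1,\dots,x_m\mid r_1,\dots,r_{m'}\rangle$ for which no algorithm decides whether a given word has nontrivial image in some finite quotient.

**Fact** (Malcev [7]). In a finitely generated subgroup of $GL_\rho(\mathbb R)$, every element other than the identity has nontrivial image in some finite quotient.

Fix this $\Gamma$, and say that a word $w$ *survives* if it is nontrivial in some finite quotient. Let $\Sigma_w$ be the following system in invertible matrices $x_1,\dots,x_m,\alpha,\beta$, where $[u,v]=uvu^{-1}v^{-1}$:
$$r_1(x)=\dots=r_{m'}(x)=I,\qquad [\,w(x)\,\alpha\,w(x)^{-1},\beta\,]=I,\qquad[\alpha,\beta]=-I. \tag{5}$$

**Lemma B.3.** *If $w$ survives, $\Sigma_w$ has a solution in signed permutation matrices. Otherwise it has no solution of any size.*

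*Proof.* In any solution, the last two equations force $w(x)\ne I$. Malcev's theorem then shows that $w$ survives.

Conversely, let $w$ have image $\bar w\ne1$ in a finite quotient $H$. Take a basis $e_Y$ indexed by the subsets $Y\subseteq H$, and let $h\in H$ act by $e_Y\mapsto e_{hY}$. Define $\alpha e_Y=e_{Y\triangle\{1\}}$ and $\beta e_Y=(-1)^{|Y\cap\{1\}|}e_Y$. These two matrices anticommute. The conjugate $\bar w\alpha\bar w^{-1}$ sends $e_Y$ to $e_{Y\triangle\{\bar w\}}$, so it commutes with $\beta$. ∎

### B.3 Three widely shared components

In this subsection $t=2$, so each line is a single view.

**Lemma B.4.** *Suppose $\mathcal Q$ contains all singletons. Choose transformations and forms for the large sets so that (3) holds at every pair of distinct views $\{i,i'\}\notin\mathcal Q$. Then this choice extends to a cancellation.*

*Proof.* For a pair $\{i,i'\}\in\mathcal Q$, let $ODO'^\top$ be a singular value decomposition of the total contribution of the large sets to block $(i,i')$. Give the pair the transformations $O,O'$ and the matrix $K=-D$. All off-diagonal blocks now vanish. Each diagonal block is symmetric, so its singleton can cancel it. ∎

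**Proof of Theorem 3.1.**

*Normal form.* We first replace $\Sigma$, without changing the sizes in which it is solvable, by a system in invertible unknowns $z_0=I,z_1,z_2,\dots$ with equations of the two types
$$z_uz_v=z_r,\qquad z_u+z_v=I.$$
This takes four steps.

1. Name intermediate results, so that every equation is $x=I$, $x+y=z$ or $xy=z$.
2. Write each unknown as a sum of two invertible unknowns, which is possible for every real matrix. Each equation now equates two sums of at most four invertible products.
3. Add a new invertible unknown as the first term of both sums. Name all products and partial sums, giving the two totals the same name. Taking the new unknown to be a large multiple of $I$ makes all partial sums invertible.
4. Replace each equation $x+y=z$ by $x'z=x$, $y'z=y$ and $x'+y'=I$.

We also include the equations $z_uz_0=z_u$ and $z_0z_u=z_u$ for every $u$.

*The scheme.* There are three cores, $1,2,3$. The tables list the lines and points, together with the realization obtained from a solution $z$. A dot marks a core outside the support.

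| Line | $(G_1,G_2,G_3)$ |
|---|---|
| $X_u$, for each $u$ | $(-z_u,\ I,\ \cdot)$ |
| $Y_u$, for each $u$ | $(-z_u,\ \cdot,\ I)$ |
| $W_u$, for each $u$ | $(\cdot,\ -z_u,\ I)$ |
| $\Lambda$ | $(-I,\ I,\ I)$ |

| Point | Incident lines | $(F_1,F_2,F_3)$ |
|---|---|---|
| one for each $z_uz_v=z_r$ | $X_u,\ W_v,\ Y_r$ | $(I,\ z_u,\ z_r)$ |
| one for each $z_u+z_v=I$ | $X_u,\ Y_v,\ \Lambda$ | $(I,\ z_u,\ z_v)$ |
| $q_X$ | $X_0,\ \Lambda$ | $(I,\ I,\ \cdot)$ |
| $q_Y$ | $Y_0,\ \Lambda$ | $(I,\ \cdot,\ I)$ |

Let $\mathcal Q$ consist of $B_1,B_2,B_3$, all singletons, and all pairs that are not guarded. A set of size at most two is its own distinguishing set. Each $B_a$ is distinguished by the two of $X_0,Y_0,W_0$ that it contains, together with a point of full support. So $\mathcal Q$ is $3$-distinguishable.

*From a solution to a cancellation.* Given a solution of size $\rho$, the tables satisfy (4). Set $K_a=I$, $A^{(q,a)}=F_{qa}$ and $A^{(\ell,a)}=G_{\ell a}^\top$, and apply Lemma B.4. This gives a nontrivial cancellation in dimension $\rho$. For $d>\rho$, pad the transformations with an identity block and the $K_j$ with zeros.

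*From a cancellation to a solution.* Take a nontrivial cancellation in dimension $d$. By the Fact in Section 2 and Lemma B.1, it gives a realization with some positive rank. Every line $X_u,Y_u,W_u$ carries a point. By Lemma B.2, the three ranks have a common value $\rho\in[1,d]$, and there are invertible $\lambda_u,\mu_u,\nu_u$ with
$$F_{q2}=F_{q1}\lambda_u\ \ (q\text{ on }X_u),\qquad F_{q3}=F_{q1}\mu_u\ \ (q\text{ on }Y_u),\qquad F_{q3}=F_{q2}\nu_u\ \ (q\text{ on }W_u).$$
Replace every $F_{q2}$ by $F_{q2}\lambda_0^{-1}$ and every $G_{\ell2}$ by $\lambda_0G_{\ell2}$. Do the same at core $3$ with $\mu_0$. This preserves (4), so we may assume $\lambda_0=\mu_0=I$.

The point of $z_uz_v=z_r$ gives $\lambda_u\nu_v=\mu_r$. For $z_0z_0=z_0$ this says $\nu_0=I$. The equations $z_uz_0=z_u$ and $z_0z_u=z_u$ then give $\lambda_u=\mu_u=\nu_u$. Hence $z_u:=\lambda_u$ satisfies all product equations.

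The incidences of $q_X$ and $q_Y$ with $\Lambda$ give $G_{\Lambda2}=G_{\Lambda3}=-G_{\Lambda1}$. At the point $q$ of a sum equation we therefore have $F_{q1}(I-z_u-z_v)G_{\Lambda1}=0$, so $z_u+z_v=I$. Thus $\rho(\Sigma)\le d$, and Lemma 2.1 completes the proof. ∎

**Proof of Corollary 3.2.** For part 1, add unknowns for the inverses in (5), and apply Theorem 3.1 and Lemma B.3.

For part 3, use the relations of matrix units: $E_{ab}E_{ce}=\delta_{bc}E_{ae}$ and $\sum_aE_{aa}=I$, with indices in $[D]$. In a solution, the projections $E_{aa}$ split the space into $D$ subspaces, which the $E_{ab}$ map isomorphically to one another. So the least size of a solution is $D$. At that size the $E_{ab}$ span all matrices.

For part 2, take polynomial equations in real unknowns, and order the factors of each monomial arbitrarily. Add matrix units with $D=d$, and require each original unknown to commute with them. A solution of size at most $d$ has size exactly $d$, and its original unknowns are real scalars. So $\rho(\Sigma)\le d$ if and only if the original equations have a real solution. This proves hardness. Membership holds because the existence of a nontrivial solution of (3) with invertible transformations is an existential sentence of polynomial size. ∎

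**Proof of Lemma 3.3.** Call a pair of views *missing* if it is not in $\mathcal Q$. We claim that a nontrivial cancellation exists if and only if some large set contains no missing pair, or two large sets contain exactly the same missing pairs.

In the first case give that set $K=I$, and give any other large set $K=0$. In the second case give the two sets $I$ and $-I$. Use identity transformations and apply Lemma B.4.

Conversely, in a nontrivial cancellation some large set has a nonzero form. The block equation at a missing pair cannot have exactly one nonzero term. So if only one large set has a nonzero form, it contains no missing pair. If two do, they contain the same missing pairs. ∎

### B.4 General order of cumulants

A *signed complex* is a finite connected simple graph with at least one edge, in which some triangles are marked with a sign $\pm1$. A *labeling* of size $\rho\ge1$ assigns $g_{ab}\in GL_\rho(\mathbb R)$ to each oriented edge, with $g_{ba}=g_{ab}^{-1}$. The *value* of a walk is the product of its labels. A labeling is *valid* if each marked triangle of sign $\varepsilon$ has value $\varepsilon I$.

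**Lemma B.5.** *From a word $w$ one can compute a signed complex with the following properties.*

1. *If $w$ survives, it has a valid labeling by signed permutation matrices.*
2. *If $w$ does not survive, it has no valid labeling.*
3. *Its vertices are divided into a sequence of layers whose sizes are bounded independently of $w$. Every edge joins equal or consecutive layers.*

*Proof.* Write $w=w_1\cdots w_n$, where each letter is a generator or its inverse. Layer $s\in\{0,\dots,n\}$ starts with a hub vertex and one unmarked $3$-cycle through the hub for each symbol $x_1,\dots,x_m,y,\alpha,\beta$. These cycles are otherwise disjoint, and a superscript $(s)$ denotes the cycle in layer $s$. An edge $e_s$ runs from hub $s-1$ to hub $s$.

We prescribe the value $I$ for the closed walks
$$y^{(0)},\qquad x_i^{(s-1)}e_s\,(x_i^{(s)})^{-1}e_s^{-1},\qquad y^{(s-1)}w_s^{(s-1)}e_s\,(y^{(s)})^{-1}e_s^{-1},$$
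for all $i$ and $1\le s\le n$. In layer $n$ we also prescribe $I$ for each relator and for $[y\alpha y^{-1},\beta]$, and $-I$ for $[\alpha,\beta]$.

Suppose a labeling meets these prescriptions. Conjugate the values of the cycles in layer $s$ by the value of $e_1\cdots e_s$. Then $x_i$ has the same value in all layers, and $y$ has the value of $w_1\cdots w_s$ in layer $s$. So layer $n$ solves (5). Conversely, a solution of (5) gives such a labeling: put the required value on one edge of each cycle, and $I$ on all other edges.

It remains to enforce each prescription by triangles. Let $v_0v_1\cdots v_N=v_0$ be a walk with prescribed value $\varepsilon I$. Here $N\ge3$. Add new vertices $u_0,\dots,u_{N-1},c$ and, with indices modulo $N$, the triangles
$$v_iv_{i+1}u_i,\qquad u_iu_{i+1}v_{i+1},\qquad u_iu_{i+1}c$$
with their edges. Mark $u_{N-1}u_0c$ with $\varepsilon$ and all the others with $+1$.

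In a valid labeling, the first two families give $g_{v_iv_{i+1}}=g_{v_iu_i}\,g_{u_iu_{i+1}}\,g_{u_{i+1}v_{i+1}}$. So the value of the walk is conjugate to that of the cycle $u_0\cdots u_{N-1}u_0$. The third family makes this value $\varepsilon I$. Conversely, if the walk has value $\varepsilon I$, the labels
$$g_{v_iu_i}=I,\qquad g_{u_iv_{i+1}}=g_{u_iu_{i+1}}=g_{v_iv_{i+1}},\qquad g_{cu_i}=g_{v_0v_1}\cdots g_{v_{i-1}v_i}\qquad(0\le i<N)$$
satisfy all the new triangles. They are signed permutations if the old labels are. Lemma B.3 now gives properties 1 and 2.

Put the new vertices in the last layer that their walk visits. Since $\Gamma$ is fixed, each layer receives a bounded number of walks of bounded length. This gives property 3. ∎

**The scheme of a signed complex.** The cores are the vertices. The points and lines are as follows.

- Each edge $ab$ has one point and one line, both with support $\{a,b\}$, which are incident.
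- Each positive triangle $abc$ has a point with support $\{a,b,c\}$, incident to the lines of its three edges.
- Each negative triangle $abc$ has a line with support $\{a,b,c\}$, incident to the points of its three edges.

In every incident pair, the two supports meet in exactly the two ends of an edge.

**The set system at order $t$.** Call a $t$-set of base views *free* if it lies in some $B_a$ and is not guarded. Add a new view $*_a$ for each vertex $a$, and a new view $*_T$ for each free set $T$. The system $\mathcal Q$ has three kinds of sets:

- (i) $Q_a=B_a\cup\{*_a\}$, for each vertex $a$;
- (ii) $T'\cup\{*_a\}$, for each vertex $a$ and each $T'\subseteq B_a$ with $0\le|T'|<t$;
- (iii) $T'\cup\{*_T\}$, for each free $T$ and each $T'\subseteq T$.

Each $B_a$ contains a guarded set, so these sets are distinct. That guarded set together with $*_a$ lies in no member other than $Q_a$. Sets of kinds (ii) and (iii) have size at most $t+1$, so they are their own distinguishing sets. Hence $\mathcal Q$ is $(t+1)$-distinguishable. Only sets of kind (i) contain guarded sets, so Lemma B.1 applies.

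**Lemma B.6.** *If $\mathcal Q$ has a nontrivial cancellation of order $t$, then the complex has a valid labeling.*

*Proof.* Suppose first that all sets of kind (i) have zero forms. The only other member containing a free set $T$ is $T\cup\{*_T\}$, so the block equation at $T$ makes its form zero. All remaining sets have size at most $t$, which contradicts the Fact in Section 2.

Lemma B.1 therefore gives a realization with some positive rank. Apply Lemma B.2 to the point and line of each edge $ab$. Since the graph is connected, all ranks are equal and positive. We obtain invertible matrices $g_{ab}$, with $g_{ba}=g_{ab}^{-1}$ by uniqueness.

Let $q$ be the point of a positive triangle $abc$. The line of the edge $ab$ determines $g_{ab}$, so $F_{qb}=F_{qa}g_{ab}$, and likewise on the other two edges. Thus $F_{qa}=F_{qa}\,g_{ab}g_{bc}g_{ca}$, and the triangle has value $I$.

Let $\ell$ be the line of a negative triangle $abc$. The point of the edge $ab$ determines $g_{ab}$, so $G_{\ell a}=-g_{ab}G_{\ell b}$, and likewise on the other two edges. Thus $G_{\ell a}=-g_{ab}g_{bc}g_{ca}\,G_{\ell a}$, and the triangle has value $-I$. ∎

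**Lemma B.7.** *If the complex has a valid labeling by $d\times d$ signed permutation matrices, then $\mathcal Q$ has a nontrivial cancellation of order $t$ in dimension $d$ whose transformations are signed permutation matrices.*

*Proof.* For each point $q$, pick a vertex $o$ of its support, and set $F_{qo}=I$ and $F_{qb}=g_{ob}$ for the other vertices $b$. For each line $\ell$, pick $o$ in the same way, and set $G_{\ell o}=I$ and $G_{\ell b}=-g_{bo}$. The signs of the triangles ensure that
$$F_{qb}=F_{qa}g_{ab},\qquad G_{\ell a}=-g_{ab}G_{\ell b} \tag{6}$$
for all distinct $a,b$ in the respective support. In particular, (4) holds.

Write $|g|$ for the permutation matrix obtained from $g$ by dropping signs. Give each $Q_a$ the form $f(x)=\sum_{h=1}^dx_h^t$ and the transformations
$$A^{(*_a,a)}=I,\qquad A^{(q,a)}=F_{qa},\qquad A^{(\ell^1,a)}=G_{\ell a}^\top,\qquad A^{(\ell^s,a)}=|G_{\ell a}|^\top\quad(s\ge2).$$
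Since $g_{ab}$ is orthogonal, (6) implies
$$|A^{(i,b)}|=|A^{(i,a)}|\,|g_{ab}|\qquad\text{for all }a\ne b\text{ and }i\in B_a\cap B_b. \tag{7}$$

Expand the contribution of $Q_a$ to (2) into monomials. For $T\subseteq B_a$, let $\Phi_{a,T}$ be the sum of those monomials in which the base views that occur are exactly $T$. It is zero for $|T|>t$. By inclusion–exclusion,
$$\Phi_{a,T}=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\,f\Big(\xi_{*_a}+\sum_{i\in T'}A^{(i,a)\top}\xi_i\Big). \tag{8}$$
When $|T|=t$, each view of $T$ occurs once and $*_a$ does not occur, so
$$\Phi_{a,T}=t!\sum_{h=1}^d\prod_{i\in T}\big(A^{(i,a)\top}\xi_i\big)_h. \tag{9}$$
We cancel these terms in three groups.

*Sets with $|T|<t$.* By (8), $\sum_{|T|<t}\Phi_{a,T}$ is a linear combination of the polynomials $f(\xi_{*_a}+\sum_{i\in T'}A^{(i,a)\top}\xi_i)$ with $|T'|<t$. Give $T'\cup\{*_a\}$ the transformations inherited from $Q_a$ and the opposite multiple of $f$. This cancels the sum.

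*Guarded sets.* Let $T=\{q,\ell^1,\dots,\ell^{t-1}\}$, and write $\odot$ for the coordinatewise product. A signed permutation matrix $G$ satisfies $Gu_1\odot|G|u_2\odot\dots\odot|G|u_{t-1}=G(u_1\odot\dots\odot u_{t-1})$. So (9) becomes
$$\Phi_{a,T}=t!\ \xi_q^\top F_{qa}G_{\ell a}\,(\xi_{\ell^1}\odot\dots\odot\xi_{\ell^{t-1}}).$$
By (4), these terms sum to zero over the vertices $a$ with $T\subseteq B_a$.

*Free sets.* Let $T$ be free, and fix $a$ with $T\subseteq B_a$. Suppose also $T\subseteq B_b$. By (7), the columns of $A^{(i,b)}$ are those of $A^{(i,a)}$ up to signs, in an order that is the same for all $i\in T$. Hence there are integers $c_h$ with
$$\sum_{b:\,T\subseteq B_b}\Phi_{b,T}=t!\sum_hc_h\prod_{i\in T}\big(A^{(i,a)\top}\xi_i\big)_h. \tag{10}$$
Put $f_T(x)=\sum_hc_hx_h^t$. Give $T'\cup\{*_T\}$ the form $-(-1)^{|T\setminus T'|}f_T$, with transformation $A^{(i,a)}$ at $i\in T'$ and $I$ at $*_T$. The computation in (8) and (9), applied to $f_T$, shows that these sets together contribute the negative of (10).

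Every term has now been cancelled, so (2) holds. ∎

**Proof of Theorem 3.4.** Given $w$, build the complex of Lemma B.5 and its set system $\mathcal Q$.

If $w$ does not survive, Lemmas B.6 and 2.1 show that $\mathcal Q$ is $t$-identifiable in every dimension. If $w$ survives, Lemmas B.7 and 2.1 give two regular models with the same law of $U$ and different $t$-th cumulants. Their transformations are signed permutations, since normalizing $A^{(\min Q_j,j)}$ preserves this group. An algorithm for either version of the problem would therefore decide whether $w$ survives, contradicting Slobodskoi's theorem.

It remains to bound the width. Assign each base view to a vertex in its support, each $*_a$ to $a$, and each $*_T$ to a vertex $a$ with $T\subseteq B_a$. Every member of $\mathcal Q$ then uses only views assigned to one vertex and its neighbors, so it lies within three consecutive layers. The number of views assigned to a layer is bounded in terms of $t$ alone. Numbering the views layer by layer gives width at most a constant $C_t$. ∎

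**Proof of Corollary 3.5.** For given $\mathcal Q$ and $d$, the existence of a nontrivial cancellation is a first-order sentence over $\mathbb R$, so it is decidable by Tarski's theorem. The systems that fail in some dimension are therefore recursively enumerable. An enumeration of the other systems, or a computable bound on the first failing dimension, would give the algorithm excluded by Theorem 3.4. ∎

## C Details for Section 4

**Proof of Theorem 4.1.** Constants may depend on $\mathcal Q,d,t,L,R,\sigma$.

*Upper bound.* For fixed transformations $A$, let $\Psi_A$ be the linear map from symmetric tensors $K=(K_j)$ to the left sides of (3). By Lemma 2.1 it is injective. The allowed transformations form a compact set, so $\|\Psi_AK\|\ge c\|K\|$ for all of them, with one constant $c>0$.

Take two models in $\mathcal M(R,\sigma)$, with transformations $A,A'$ and $t$-th component cumulants $K,K'$. Suppose the cumulants of their views of orders $t$ and $L+1$ differ by at most $\delta$. Lemma A.1 gives $\|A-A'\|\le C\delta$. Hence
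$$c\|K-K'\|\le\|\Psi_AK-\Psi_{A'}K'\|+\|(\Psi_{A'}-\Psi_A)K'\|\le C'\delta .$$

Since $U$ is bounded, its empirical cumulants of these two orders have expected error $O(n^{-1/2})$. Choose a model in $\mathcal M(R,\sigma)$ that fits them to within $n^{-1/2}$ of the best possible fit, and output its component cumulants. The inequality above bounds the expected error by $O(n^{-1/2})$.

*Lower bound.* Take a nontrivial cancellation and the vectors $Z_j^\pm$ from the proof of Lemma 2.1. Let $Y_j^\pm$ be the average of $M$ independent copies of $Z_j^\pm$. The components $(Y_j^+)$ and $(Y_j^-)$ still give the same law of $U$, and $\kappa_s(Y_j^\pm)=M^{1-s}\kappa_s(Z_j^\pm)$ for all $s$. Chernoff's bound gives $\Pr[\|Y_j^\pm\|>1]\le Ce^{-cM}$.

Replace each $Y=Y_j^\pm$ by $0$ on the event $\|Y\|>1$. By Cauchy–Schwarz, the resulting mean $b$ is exponentially small in $M$. If $b\ne0$, restore mean zero by mixing in a point mass at $-b/\|b\|$ with weight $\|b\|/(1+\|b\|)$. These two steps change the law in total variation, and the moments of order at most $\max(t,L+1)$, by exponentially small amounts.

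Finally, add an independent copy of $\Xi$ to each component. The components are now bounded, and their $(L+1)$-th cumulants tend to $\kappa_{L+1}(\Xi)$. So both models lie in one fixed class $\mathcal M(R,\sigma)$ for all large $M$.

The two laws of $U$ are within $Ce^{-c_1M}$ in total variation, for some $c_1>0$. For some $j$, the two values of $\kappa_t(S_j)$ differ by at least $c_2M^{1-t}$, with $c_2>0$. Take $M=\lceil2c_1^{-1}\log n\rceil$. For large $n$, the laws of $n$ samples are then within $1/2$ in total variation. Le Cam's two-point bound gives $\mathcal E_n\ge c_2M^{1-t}/4=\Omega((\log n)^{1-t})$. ∎
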